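# A SHARP OBJECTIVE–GRADIENT TRADE-OFF FOR KALMAN FILTERS THAT RETAIN THEIR COVARIANCE INFLATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** An objective and its gradient can be estimated jointly along an optimizer's iterates by a Kalman filter whose covariance is inflated to absorb the Taylor remainder. The textbook filter retains this inflation, whereas a filter proposed by Patel discards it after each update. We show that this choice changes the attainable rates. We assume a Lipschitz gradient, steps of length at most a small $\delta$, one fresh observation per step with normalized noise, and inflation that depends only on the iterates. Let $R_F$ and $R_G$ be the long-run, worst-case mean squared errors for the objective and the gradient. A suitable discarding filter attains both minimax risks at once: $R_F\sim\delta$, with the exact constant, and $R_G\asymp\delta^{2/3}$. Every retaining filter obeys $R_F^5R_G^2\gtrsim\delta^6$, which rules out attaining both. This bound is achieved up to constants along the entire trade-off curve.

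**Key words.** Stochastic Optimization, Statistical Filtering, Covariance Inflation, Minimax Estimation

## 1. Introduction

Line searches, trust regions and stopping rules for the problem

$$\min_{x\in\mathbb R^d}F(x),\qquad F(x)=\mathbb E[f(x,W)],\tag{1.1}$$

need both $F$ and $\nabla F$ at the current iterate. When each iteration supplies a single sample, these quantities must be estimated by pooling samples along the iterates. Three lines of work bear on how well this can be done when the steps have length at most $\delta$.

1. *Recursive averaging.* Momentum tracks a Lipschitz gradient with mean squared error of order $\delta^{2/3}$ [3]; see [8] for recursive trackers of smooth regression functions. The objective can be tracked with a variance of the order of the change in loss per step, by evaluating each sample at two consecutive iterates [11]. However, each of these recursions serves one target.

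2. *Nonparametric regression.* Derivative data allow a univariate function to be estimated at the parametric rate [6], and penalized least squares attains optimal rates for both the function and its derivatives [4]. Without derivative data, a single Gaussian process prior can be nearly optimal for both [9], in the spirit of the plug-in property of [1]. However, these guarantees concern regular or independently sampled designs, and an optimizer produces neither.

3. *Statistical filtering.* Patel [12] regards $(F,\nabla F)$ as a hidden state that evolves by Taylor's formula, and adds a correction matrix to the predicted covariance to account for the remainder. Under one correction the variance vanishes along convergent iterates, and under another the bias does. However, no rates are given, and the best correction is not identified.

The third approach has a feature that is easy to overlook. A textbook Kalman filter treats the correction as process noise and carries it into all later covariances. So do the filters arising from the Gauss–Markov priors behind V-splines [2] and probabilistic line searches [10]. In contrast, Proposition 3.3 of [12] uses the correction to compute the gain and then subtracts its contribution from the covariance. We call these two filters *retaining* and *discarding*. Since the correction is a free design parameter, the difference looks like bookkeeping. We ask whether it is: *can either filter be optimal for the objective and the gradient at the same time?*

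We answer this question for small $\delta$, assuming a Lipschitz gradient, fresh samples with normalized noise, and corrections that depend only on the iterates. The best possible long-run, worst-case mean squared errors are then $R_F\sim\delta$ and $R_G\asymp\delta^{2/3}$. A discarding filter attains both, even when the iterates are chosen adaptively (Theorem 3.3). Every retaining filter satisfies

$$R_F^5R_G^2\gtrsim\delta^6\tag{1.2}$$

(Theorem 4.2), and (1.2) is sharp (Theorem 3.4). In particular, a retaining filter with the optimal gradient rate has $R_F\gtrsim\delta^{14/15}$, and one with the optimal objective rate has $R_G\gtrsim\delta^{1/2}$.

The two individual rates are those suggested by [3, 6, 11]. Our contribution is the exact trade-off (1.2) and the separation between the two filters. The key observation is that an accurate objective estimate must integrate the observed gradients along the path, so its weights must follow the steps. In a retaining filter these weights can change only through inflation, and retained inflation makes the gradient estimate noisy. A sequence that alternately moves and pauses exploits this. Related biases of Gaussian priors under rough designs are studied in semiparametric statistics [13], but we know of no earlier result of the form (1.2).

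## 2. Principles of Filtering along an Iterate Sequence

Fix $d\ge1$ and $L>0$. Norms are Euclidean or spectral, a prime denotes a transpose, and a dot denotes the derivative of a function of one variable. Coordinates of $\mathbb R^{1+d}$ are indexed by superscripts $0,\dots,d$, with basis vectors $e_0,\dots,e_d$. Constants $C$ depend only on $d$ and $L$, and "$\delta$ small" means $\delta\le\delta_0(d,L)$.

An *instance* consists of the following objects, with a filtration $\{\mathcal F_i\}$.

- The function $F:\mathbb R^d\to\mathbb R$ has an $L$-Lipschitz gradient.
- The iterate $x_i$ is $\mathcal F_{i-1}$-measurable, and $h_i=x_i-x_{i-1}$ satisfies $\|h_i\|\le\delta$.
- The observation $y_i=\theta_i+\eta_i$ of $\theta_i=(F(x_i),\nabla F(x_i))$ is $\mathcal F_i$-measurable. The noise $\eta_i=(\xi_i,\zeta_i)$ satisfies $\mathbb E[\eta_i|\mathcal F_{i-1}]=0$ and $\mathbb E[\eta_i\eta_i'|\mathcal F_{i-1}]\preceq I$.

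Thus, the optimizer may use all past samples, but the sample observed at $x_i$ is fresh. A noise bound $\operatorname{diag}(\sigma_f^2,\sigma_g^2I)$ reduces to $I$ by rescaling $x$ and $F$. Our lower bounds use only deterministic iterates and independent $\mathcal N(0,I)$ noise. This noise arises in (1.1) for standard normal $W\in\mathbb R^{2d}$ and

$$f(x,W)=F(x)+d^{-1/2}\sum_{k=1}^d\left[W^k\cos(\sqrt d\,x^k)+W^{d+k}\sin(\sqrt d\,x^k)\right].$$

An estimator $\hat\theta_i=(\hat F_i,\hat G_i)$ is a function of the iterates and observations up to time $i$, and it may depend on $d$, $L$ and $\delta$. Its errors are $\Delta_i=\hat F_i-F(x_i)$ and $g_i=\hat G_i-\nabla F(x_i)$. Its risks are

$$R_F=\limsup_{n\to\infty}\ \sup\ \mathbb E[\Delta_n^2],\qquad R_G=\limsup_{n\to\infty}\ \sup\ \mathbb E\|g_n\|^2,$$

where the suprema are over all instances.

By Taylor's theorem, $\theta_i=A_i\theta_{i-1}+(\epsilon_i,\lambda_i)$, where

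$$A_i=A(h_i),\qquad A(h)=\begin{bmatrix}1&h'\\0&I\end{bmatrix},\qquad|\epsilon_i|\le\tfrac12L\delta^2,\qquad\|\lambda_i\|\le L\delta.$$

A *correction* is a sequence of matrices $T_i\succeq0$, each a measurable function of $x_0,\dots,x_i$. Both filters start from $\hat\theta_0=y_0$ and $\Sigma_0=I$, and compute

$$\begin{gathered}\bar\Sigma_i=A_i\Sigma_{i-1}A_i',\qquad\tilde\Sigma_i=\bar\Sigma_i+T_i,\qquad K_i=(I+\tilde\Sigma_i^{-1})^{-1},\\ \hat\theta_i=(I-K_i)A_i\hat\theta_{i-1}+K_iy_i.\end{gathered}\tag{2.1}$$

The retaining filter then sets $\Sigma_i=K_i$. The discarding filter, which is that of [12, Propositions 3.2 and 3.3] with unit observation covariance, sets

$$\Sigma_i=K_i-(I-K_i)T_i(I-K_i)=(I-K_i)\bar\Sigma_i(I-K_i)+K_i^2.\tag{2.2}$$

In either filter, a symmetric gain $0\prec K_i\prec I$ can be produced at time $i$ exactly when

$$T_i=K_i(I-K_i)^{-1}-\bar\Sigma_i\succeq0.\tag{2.3}$$

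We will verify (2.3) using $K(I-K)^{-1}\succeq K+K^2$ and the following criterion:

$$\begin{bmatrix}\alpha&v'\\v&S\end{bmatrix}\succeq0\quad\text{if}\quad\alpha,\gamma\ge0,\quad S\succeq\gamma I,\quad\alpha\gamma\ge\|v\|^2.\tag{2.4}$$

The benchmarks for both filters follow from a standard argument.

**PROPOSITION 2.1.** *For $\delta\le1$, every estimator satisfies*

$$R_F\ge\frac1{\delta^{-1}+2+\pi^2/L^2},\qquad R_G\ge\frac{\delta^{2/3}}{3+\pi^2/L^2}.$$

*Proof.* We use the van Trees inequality [5] with a squared-cosine prior. It states that, in a Gaussian model whose mean is linear in $t$ and whose Fisher information is $J$, every estimator has $\sup_{|t|\le t_0}\mathbb E(\hat t-t)^2\ge(J+\pi^2/t_0^2)^{-1}$. Take $x_j=(j\delta,0,\dots,0)$ and $F(x)=t\psi(x^1-n\delta)$. Then $J\le\sum_{j\ge0}[\psi(-j\delta)^2+\dot\psi(-j\delta)^2]$.

First, let $\psi(s)=\exp(s)$ for $s\le0$ and $\psi(s)=1+s$ for $s>0$, and let $t_0=L$. Then $F(x_n)=t$ and $J\le2/(1-\exp(-2\delta))\le2+1/\delta$.

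Second, let $\ell=\delta^{1/3}$, $\psi(s)=(s+\ell)_+^2/(2\ell)$ and $t_0=L\ell$. Then $\partial_1F(x_n)=t$ and $J\le(1+\ell/\delta)(1+\ell^2/4)\le3\delta^{-2/3}$. In both cases $\nabla F$ is $L$-Lipschitz. ∎

## 3. Construction of the Filters

We first analyze a family of gains without regard to how they are produced. We then realize members of this family with each of the two filters.

### 3.1. A Family of Gains

Every construction begins with $O(1/\delta)$ uninflated steps.

**LEMMA 3.1.** *Let $\delta\le1$, $k=\lceil16/\delta\rceil$ and $n_0=k+\lceil k^3\delta^2\rceil$. If $T_1=\dots=T_{n_0}=0$, then both filters have $\Sigma_{n_0}\preceq(\delta/8)I$. Moreover, their errors at time $n_0$ are bounded in $L^2$, uniformly over instances.*

*Proof.* Without inflation the filters coincide, and $\Sigma_{n_0}^{-1}=\sum_{j=0}^{n_0}A(x_j-x_{n_0})'A(x_j-x_{n_0})$. Let $v=(v^0,\bar v)$. Applying $(v^0+s)^2\ge(v^0)^2/2-s^2$ to the last $k$ terms gives

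$$v'\Sigma_{n_0}^{-1}v\ge\tfrac k2(v^0)^2+(n_0+1-k^3\delta^2)\|\bar v\|^2\ge\tfrac k2\|v\|^2.$$

The second claim follows from $\|(I-K_i)A_i\|\le2$, $\|K_i\|\le1$ and the bounds on the Taylor remainders. ∎

Now choose parameters satisfying

$$\delta\le a\le b\le\rho\le1,\qquad\delta^{2/3}\le b\le\delta^{1/2},\tag{3.1}$$

and let $\beta=\rho-a+b(1-\rho)\in[0,2\rho]$. Set $m_{n_0}=0$ and, for $i>n_0$, define

$$m_i=(1-\rho)m_{i-1}+h_i,\qquad u_i=\beta m_i,\qquad K_i=\begin{bmatrix}a&u_i'\\u_i&bI\end{bmatrix}.\tag{3.2}$$

Then $\|m_i\|\le\delta/\rho$ and $\|u_i\|\le2\delta$. Since $ab\ge\delta^{5/3}$, (2.4) gives $\frac a2I\preceq K_i\prec I$ for $\delta$ small. We also record

$$K_i^2=\begin{bmatrix}a^2+\|u_i\|^2&(a+b)u_i'\\(a+b)u_i&b^2I+u_iu_i'\end{bmatrix}.\tag{3.3}$$

The value of $\beta$ is chosen so that the gradient error cancels from a shifted objective error. This cancellation is what permits adaptively chosen steps.

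**PROPOSITION 3.2.** *Let $\delta$ be small and let (3.1) hold. Suppose the update for $\hat\theta_i$ in (2.1) is run as in Lemma 3.1 up to time $n_0$, and with the gains (3.2) afterwards. Then*

$$R_G\le Cb,\qquad\sqrt{R_F}\le\sqrt p+C\omega,\qquad\text{where}\quad p=\frac{a^2+\delta^2}{a(2-a)},\quad\omega=\frac{\delta^2}{\rho a}+\frac{\delta\sqrt b}\rho.$$

*Proof.* First, let $\bar\Delta_i=\Delta_{i-1}+h_i'g_{i-1}-\epsilon_i$. From (2.1),

$$\begin{aligned}\Delta_i&=(1-a)\bar\Delta_i-u_i'(g_{i-1}-\lambda_i)+a\xi_i+u_i'\zeta_i,\\ g_i&=(1-b)(g_{i-1}-\lambda_i)-u_i\bar\Delta_i+u_i\xi_i+b\zeta_i.\end{aligned}\tag{3.4}$$

Let $z_i=-(1-\rho)m_i$ and $s_i=\Delta_i+z_i'g_i$. The definitions give

$$h_i-m_i=z_{i-1},\qquad u_i-(1-b)z_i=(1-a)m_i,\qquad u_i+bz_i=(\rho-a)m_i.$$

Substituting these into (3.4),

$$s_i=(1-a)(s_{i-1}+m_i'\lambda_i-\epsilon_i)-(z_i'u_i)\bar\Delta_i+\left[(a+z_i'u_i)\xi_i+(\rho-a)m_i'\zeta_i\right].\tag{3.5}$$

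We have $0\le-z_i'u_i\le2\delta^2/\rho\le2a$. Hence, the bracketed term is a martingale difference with second moment at most $a^2+\delta^2$. Likewise, $u_i\xi_i+b\zeta_i$ is a martingale difference with second moment at most $4\delta^2+db^2$.

Second, suppose that $X_i=(1-\alpha)X_{i-1}+D_i+M_i$, where $0<\alpha\le1$ and the $M_i$ are martingale differences with $\mathbb E\|M_i\|^2\le v$. Orthogonality and Minkowski's inequality give

$$\|X_n\|_{L^2}\le(1-\alpha)^{n-k}\|X_k\|_{L^2}+\sqrt{\frac v{\alpha(2-\alpha)}}+\frac1\alpha\max_{k<i\le n}\|D_i\|_{L^2}.\tag{3.6}$$

Let $H=\limsup_i\sup\|\bar\Delta_i\|_{L^2}$, with the supremum over instances, and suppose for now that all the errors are uniformly bounded in $L^2$. Applying (3.6) to $g_i$, and using $\delta/b\le\sqrt b$,

$$\sqrt{R_G}\le\sqrt{db+4\delta^2/b}+\frac{\delta(L+2H)}b\le C\sqrt b\,(1+H).$$

Applying (3.6) to (3.5), and using $\Delta_i=s_i-z_i'g_i$,

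$$\sqrt{R_F}\le\sqrt p+\frac{2\delta^2(L+H)}{\rho a}+\frac\delta\rho\sqrt{R_G}\le\sqrt p+C\omega(1+H).$$

Moreover,

$$H\le\sqrt{R_F}+\delta\sqrt{R_G}+\tfrac12L\delta^2\le\sqrt p+C\omega(1+H).$$

By (3.1), $\omega\le2\delta^{1/3}$ and $p\le2a\le2\delta^{1/2}$. Therefore $H\le1$ for $\delta$ small, and the claimed bounds follow.

Finally, the same inequalities hold with maxima over times up to $n$ in place of upper limits, after adding the initial terms from time $n_0$. These maxima are finite, the initial terms are bounded by Lemma 3.1, and $C\omega\le1/2$. Hence, the maxima are bounded independently of $n$, as we supposed. ∎

### 3.2. The Discarding Filter

When $\rho=1$, we have $u_i=(1-a)h_i$, and the objective update becomes

$$\hat F_i=(1-a)\left(\hat F_{i-1}+h_i'\nabla f(x_i,W_i)\right)+af(x_i,W_i).$$

This is a linearization of the two-evaluation recursion of [11]. The next result shows that the discarding filter can produce it while also averaging the gradient.

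**THEOREM 3.3.** *For $\delta$ small, there is a correction for which the discarding filter satisfies*

$$R_F\le\delta+C\delta^{3/2},\qquad R_G\le C\delta^{2/3}.$$

*Proof.* First, take $\rho=1$, $b=\delta^{2/3}$ and $a=\delta+100\delta^{4/3}$. Since $(a^2+\delta^2)/(2a)=\delta+(a-\delta)^2/(2a)$, we have $\delta\le p\le\delta+C\delta^{5/3}$. Also, $\omega\le2\delta$. Proposition 3.2 gives the stated risks, provided that the gains (3.2) satisfy (2.3).

We prove (2.3) by induction, together with the bounds

$$\Sigma_i=\begin{bmatrix}\sigma_i&\chi_i'\\\chi_i&S_i\end{bmatrix},\qquad\sigma_i\le p,\qquad\|\chi_i\|\le2\delta,\qquad\|S_i\|\le\tfrac23b.\tag{3.7}$$

These bounds hold at time $n_0$ by Lemma 3.1. Suppose that they hold at time $i-1$.

Second, the blocks of $\bar\Sigma_i$ are $\sigma_{i-1}+2h_i'\chi_{i-1}+h_i'S_{i-1}h_i$, $\chi_{i-1}+S_{i-1}h_i$ and $S_{i-1}$. Hence, $K_i-\bar\Sigma_i$ has upper-left entry at least $a-p-5\delta^2\ge48\delta^{4/3}$. Its off-diagonal block has norm at most $4\delta$, and its lower-right block is at least $(b/3)I$. Since $48\delta^{4/3}\cdot b/3=(4\delta)^2$, (2.4) gives (2.3).

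Third, because $u_i=(1-a)h_i$,

$$(I-K_i)A_i=\begin{bmatrix}1-a&0\\-u_i&B_i\end{bmatrix},\qquad0\preceq B_i=(1-b)I-(1-a)h_ih_i'\preceq(1-b)I.$$

Therefore, by (2.2) and (3.3),

$$\begin{aligned}\sigma_i&=(1-a)^2\sigma_{i-1}+a^2+\|u_i\|^2,\\ \chi_i&=(1-a)B_i\chi_{i-1}+\left[a+b-(1-a)\sigma_{i-1}\right]u_i,\\ S_i&=B_iS_{i-1}B_i-B_i\chi_{i-1}u_i'-u_i\chi_{i-1}'B_i+(1+\sigma_{i-1})u_iu_i'+b^2I.\end{aligned}$$

Here $\|u_i\|\le\delta$ and $0\le\sigma_{i-1}\le p\le a\le b$. Thus $\sigma_i\le p$ by the definition of $p$, and $\|\chi_i\|\le2(1-b)\delta+2b\delta=2\delta$. For $\delta$ small,

$$\|S_i\|\le\tfrac23b(1-b)^2+b^2+6\delta^2\le\tfrac23b.$$

This proves (3.7) at time $i$. ∎

By Proposition 2.1, this filter is asymptotically minimax for the objective, including the constant, and it is rate optimal for the gradient.

### 3.3. The Retaining Filter

In the preceding proof, the gap between $K_i$ and $\bar\Sigma_i$ allowed $u_i$ to change by order $\delta$ in one step. A retaining filter has $\Sigma_{i-1}=K_{i-1}$, so this gap is unavailable. We compensate by smoothing the steps with $\rho<1$.

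**THEOREM 3.4.** *For $\delta$ small and every $b\in[\delta^{2/3},\delta^{1/2}]$, there is a correction for which the retaining filter satisfies*

$$R_F\le C\left(\delta^6/b^2\right)^{1/5},\qquad R_G\le Cb.$$

*Proof.* First, take $a=10(\delta^6/b^2)^{1/5}$ and $\rho=ab/(10\delta)=\delta^{1/5}b^{3/5}$. Then $10\delta\le a\le10\delta^{14/15}$, and (3.1) holds. Moreover,

$$p\le2a,\qquad\left(\frac{\delta^2}{\rho a}\right)^2=\frac a{1000},\qquad\frac{\delta^2b}{\rho^2}\le\frac{\delta^2}b\le a.$$

So Proposition 3.2 gives $R_F\le Ca$ and $R_G\le Cb$.

Second, we verify (2.3). At time $n_0+1$, Lemma 3.1 gives $\bar\Sigma_i\preceq(\delta/2)I\preceq K_i$. At later times, (3.3) gives

$$T_i\succeq K_i+K_i^2-A_iK_{i-1}A_i'=\begin{bmatrix}a^2+\|u_i\|^2-2h_i'u_{i-1}-b\|h_i\|^2&v_i'\\v_i&b^2I+u_iu_i'\end{bmatrix},$$

where $v_i=u_i-u_{i-1}+(a+b)u_i-bh_i$. The upper-left entry is at least $a^2-5\delta^2\ge0.95a^2$. Since $\|u_i-u_{i-1}\|=\beta\|h_i-\rho m_{i-1}\|\le4\rho\delta$, we have $\|v_i\|\le9\rho\delta=0.9ab$. Now (2.4) applies. ∎

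## 4. The Trade-off for Retaining Filters

We now show that no correction improves on Theorem 3.4 by more than a constant. We first bound how quickly the weights of a retaining filter can vary. We then construct an instance that requires them to vary faster.

### 4.1. Variation of the Weights

Fix a deterministic iterate sequence, so that the gains are deterministic, and fix times $1\le i_0<n$. We use the adjoint recursion of linear smoothing theory (see, e.g., [7]):

$$\mu_n=e_0,\qquad w_j=K_j\mu_j,\qquad\nu_j=\mu_j-w_j,\qquad\mu_{j-1}=A_j'\nu_j.$$

Unrolling (2.1) gives

$$\hat F_n=\mu_{i_0}'\hat\theta_{i_0}+\sum_{j=i_0+1}^nw_j'y_j,\qquad w_j^0=\mu_j^0-\mu_{j-1}^0.\tag{4.1}$$

**LEMMA 4.1.** *Let $\delta\le r\le q\le1/8$. Suppose that a retaining filter has $\mathbb E\Delta_i^2\le r$ and $\mathbb E\|g_i\|^2\le q$ for all instances and all $i\ge i_0$. Let $N$ be an integer with $1/(64r)\le N\le1/(32r)$, and let $n=i_0+2N$. Then, for every deterministic iterate sequence with steps of length at most $\delta$,*

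$$\tfrac34\le\mu_j^0\le\tfrac54\quad(i_0\le j\le n),\qquad\sum_{j=i_0+1}^{i_0+N}|w_j^1-w_{j-1}^1|\le27q.$$

*Proof.* Consider the instance with $F=0$ and independent $\mathcal N(0,I)$ noise.

First, we bound $\mu_j$. By (4.1), $\sum_{j=i_0+1}^n\|w_j\|^2\le r$. Hence,

$$\sum_{j=i_0+1}^n\|w_j\|\le\sqrt{2Nr}\le\tfrac14.\tag{4.2}$$

Together with $\mu_n^0=1$ and (4.1), this proves the first claim. The last $d$ coordinates of $\mu_j$ vanish at time $n$ and change by at most $\|w_j\|+\frac54\delta$ per step. Since $N\delta\le1/32$, it follows that $\|\mu_j\|\le2$ for $i_0\le j\le n$.

Second, we relate the weights to the correction. We have $K_j=\tilde\Sigma_j(I-K_j)$. Because the filter is retaining, we also have $\tilde\Sigma_j=A_jK_{j-1}A_j'+T_j$. Therefore,

$$w_j=\tilde\Sigma_j\nu_j=A_jw_{j-1}+T_j\nu_j.\tag{4.3}$$

Let $\mathcal E_j=\mu_j'w_j=\mu_j'K_j\mu_j\ge0$. Using $\mu_j=w_j+\nu_j$ and (4.3),

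$$\mathcal E_j=\mathcal E_{j-1}+\|w_j\|^2+\nu_j'T_j\nu_j.$$

In particular, $\mathcal E_j$ is nondecreasing. By (4.2) and $\|\mu_j\|\le2$,

$$\sum_{j=i_0+1}^{i_0+N}\nu_j'T_j\nu_j\le\mathcal E_{i_0+N}\le\frac1N\sum_{j=i_0+N+1}^n\mu_j'w_j\le\frac1{2N}.\tag{4.4}$$

Third, we bound the gains. Let $V_j$ be the covariance of $\hat\theta_j$, and let $\bar V_j=A_jV_{j-1}A_j'$. Then

$$V_j=(I-K_j)\bar V_j(I-K_j)+K_j^2.$$

For $j\ge i_0$, we have $\operatorname{tr}V_j\le r+q\le2q\le1/4$. Thus, for $j>i_0$, we have $\|K_j\|\le1/2$ and $\|\bar V_j\|\le2q(1+\delta)^2\le3q$. Let $\kappa_j=\|K_je_1\|$. Since $A_j'e_1=e_1$,

$$e_1'V_je_1\ge e_1'V_{j-1}e_1-6q\kappa_j+\kappa_j^2\ge e_1'V_{j-1}e_1+\tfrac12\kappa_j^2-18q^2.$$

Summing, and using $Nq\ge Nr\ge1/64$,

$$\sum_{j=i_0+1}^n\kappa_j^2\le2q+72Nq^2\le200Nq^2.$$

Consequently, some $k\in(i_0+N,n]$ has $\kappa_k\le15q\le960Nq^2$.

Fourth, we bound the inflation of the gradient coordinate. Since $\|K_j\|\le1/2$, we have $\tilde\Sigma_j=K_j(I-K_j)^{-1}\preceq K_j+2K_j^2$. Hence,

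$$0\le e_1'T_je_1\le e_1'(K_j-K_{j-1})e_1+2\kappa_j^2.$$

Summing from $i_0+1$ to $k$, and dropping nonnegative terms on the left,

$$\sum_{j=i_0+1}^{i_0+N}e_1'T_je_1\le\kappa_k+400Nq^2\le1360Nq^2.\tag{4.5}$$

Finally, (4.3) and $T_j\succeq0$ give

$$|w_j^1-w_{j-1}^1|=|e_1'T_j\nu_j|\le(e_1'T_je_1)^{1/2}(\nu_j'T_j\nu_j)^{1/2}.$$

By the Cauchy–Schwarz inequality, (4.4) and (4.5), the sum of these terms is at most $\sqrt{680}\,q\le27q$. ∎

### 4.2. A Sequence That Moves and Pauses

The sequence below pauses periodically, as a trust region method does when it rejects steps. We choose an objective whose derivative averages to zero over the iterations but not over space. Slowly varying weights cannot detect the resulting change in the objective.

**THEOREM 4.2.** *There is an absolute constant $c>0$ such that, for $\delta$ small, the retaining filter with any correction satisfies*

$$R_F^5R_G^2\ge cL^2\delta^6.$$

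*Proof.* First, we dispose of the easy cases. Both risks are positive by Proposition 2.1, and we may assume that they are finite. Let $r=2R_F$ and $q=2R_G$, and choose $i_0\ge1$ so that the error bounds assumed in Lemma 4.1 hold. For $\delta$ small, Proposition 2.1 gives $r\ge\delta$ and $q\ge\delta^{2/3}/C$.

If $q>1/8$, then $r^5q^2\ge\delta^5/64$. If $r>q$, then $r^5q^2\ge q^7\ge\delta^{14/3}/C$. Either bound exceeds $L^2\delta^6$ for $\delta$ small. So we may assume that $\delta\le r\le q\le1/8$. Define

$$Q=\left\lceil\frac{864q}\delta\right\rceil\le\frac{865q}\delta,\qquad\tau=\left\lfloor\frac1{224Qr}\right\rfloor,\qquad N=7\tau Q.$$

If $\tau=0$, then $rq\ge\delta/C$, so $r^5q^2\ge\delta^5/C$, which again suffices. Otherwise, $\tau\ge1/(448Qr)$ and $1/(64r)\le N\le1/(32r)$. Thus, Lemma 4.1 applies with $n=i_0+2N$.

Second, we define the iterates $x_j=(t_j,0,\dots,0)$. Let $t_j=0$ for $j\le i_0$. The next $N$ steps form $Q$ cycles. Each cycle consists of $3\tau$ steps of $+\delta$, then $\tau$ null steps, and then $3\tau$ steps of $+\delta$. All later steps are null.

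Third, we define the objective $F(x)=\varphi(x^1)$. Let $\ell=\tau\delta$, and let $\Lambda(s)=L(\ell-|s|)_+$ be a tent function. On the interval $[t,t+6\ell]$ traversed by a cycle, set

$$\dot\varphi(t+s)=\Lambda(s-\ell)-\Lambda(s-3\ell)+\Lambda(s-5\ell).$$

Set $\dot\varphi=0$ elsewhere and $\varphi(0)=0$. Then $\nabla F$ is $L$-Lipschitz.

Each tent has area $L\ell^2$, and its values on the grid of spacing $\delta$ sum to $L\delta\tau^2$. The null steps of a cycle occur where $\dot\varphi=-L\ell$, so they contribute a further $-L\delta\tau^2$. Hence, summing over the $7\tau$ indices of one cycle,

$$\sum\dot\varphi(t_j)=0,\qquad\sum|\dot\varphi(t_j)|=4L\delta\tau^2.\tag{4.6}$$

Fourth, we compute the bias under independent $\mathcal N(0,I)$ noise. Since $\theta_j=0$ for $j\le i_0$, we have $\mathbb E\hat\theta_{i_0}=0$. By (4.1) and summation by parts,

$$\mathbb E\Delta_n=-\sum_{j=i_0+1}^{i_0+N}\mu_{j-1}^0\left[\varphi(t_j)-\varphi(t_{j-1})\right]+\sum_{j=i_0+1}^{i_0+N}w_j^1\dot\varphi(t_j).$$

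Every step lies within the support of a single tent. By the bounds on $\mu_j^0$ in Lemma 4.1, the first sum is at least

$$Q\left(2\cdot\tfrac34-\tfrac54\right)L\ell^2=\tfrac14QL\ell^2.$$

By (4.6), the contribution of one cycle to the second sum has absolute value at most $4L\delta\tau^2$ times the oscillation of $w_j^1$ over that cycle. By Lemma 4.1, the second sum therefore has absolute value at most $108qL\delta\tau^2\le\frac18QL\ell^2$.

Finally, combining these bounds,

$$\sqrt r\ge|\mathbb E\Delta_n|\ge\frac{QL\tau^2\delta^2}8\ge\frac{L\delta^2}{8\cdot448^2\,Qr^2}\ge\frac{L\delta^3}{8\cdot448^2\cdot865\,qr^2}.$$

Squaring and rearranging completes the proof. ∎

Together, the results determine all attainable rates.

**COROLLARY 4.3.** *There is a family of retaining filters with $R_F=O(\delta^\alpha)$ and $R_G=O(\delta^\gamma)$ as $\delta\to0$ if and only if*

$$\alpha\le1,\qquad\gamma\le\tfrac23,\qquad5\alpha+2\gamma\le6.$$

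*For discarding filters, and for arbitrary estimators, the same statement holds without the third inequality.*

*Proof.* Necessity follows from Proposition 2.1 and Theorem 4.2. Sufficiency follows from Theorem 3.4 with $b=\delta^{\max(\gamma,1/2)}$, and from Theorem 3.3. ∎

## 5. Conclusions

We asked whether one filter can estimate an objective and its gradient optimally along an iterate sequence. In the setting of Section 2, the answer depends on how the covariance is propagated. With a suitable correction, the discarding recursion of [12] attains both minimax rates. The textbook recursion cannot do so with any correction that depends only on the iterates, and its exact limitation is $R_F^5R_G^2\gtrsim\delta^6$.

These results concern long-run estimation error for small steps. We have not optimized the constants or the threshold on $\delta$, and we make no claim about the convergence of an optimizer built on these filters.

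Several questions remain. From the filtering side, Theorem 4.2 does not cover corrections that depend on the observations, deliberately misspecified observation covariances, or states that include the Hessian. Our constructions also use the history of the steps, and the attainable rates for corrections that depend only on the current step may be smaller. From the optimization side, the method of [12] uses the same sample to select an iterate and to update the filter there. It would be useful to know whether Theorem 3.3 survives this reuse.
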